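# ASYMPTOTIC OPTIMALITY OF RANDOMIZED $C_L$ AND GCV FOR CONJUGATE GRADIENTS AND PARTIAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

Large linear models are often regularized by stopping the conjugate gradient algorithm early, a method also known as partial least squares. Randomized $C_L$ and GCV have long been used to choose the number of iterations. The optimality theorems of Li (1986) and Girard (1991) do not apply, because the iterates are nonlinear in the data and can be extremely sensitive to them. We show that a damped version of randomized $C_L$, using one random vector, is asymptotically optimal for every design and every signal, provided only that the smallest unnormalized loss tends to infinity. This follows from a finite-sample oracle inequality with leading constant 1 and a remainder that does not depend on the dimensions. The criterion needs only matrix–vector products. A similar result is obtained for GCV. The usual undamped $C_L$ is shown to be optimal for slowly decaying spectra, but inconsistent in general, even when its trace is computed exactly.

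*Key words and phrases.* GCV, $C_L$, conjugate gradients, partial least squares, degrees of freedom, randomized trace, asymptotic optimality.

## 1. Introduction

Consider the model

$$y=f+e,\qquad f=Xg,\qquad e\sim\mathcal N(0,\sigma^2I),$$

where $X$ is a known $n\times p$ matrix. Both $X$ and $f$ may depend on $n$ in any way. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $K=XX^t$, and let $d$ be the number of distinct positive ones.

For ridge regression, Li (1986) proved that $C_L$ [Mallows (1973)] and GCV [Craven and Wahba (1979)] attain the smallest loss up to a factor tending to 1. Girard (1991) proved that this remains true when the trace in these criteria is replaced by a quadratic form in one simulated vector. That replacement matters most when one can do little more than multiply by $X$ and $X^t$. In such problems, a standard method of regularization is to run conjugate gradients (CG) on the normal equations, starting from 0, and stop after $k$ steps. The fitted values are

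$$\hat f(k)=P_ky=M_ky,\qquad 0\le k\le d. \tag{1.1}$$

Here $P_k$ is the orthogonal projector on $\operatorname{span}(Ky,\dots,K^ky)$, and $M_k=q_k(K)$, where $q_k$ minimizes $\|y-q(K)y\|$ among polynomials of degree at most $k$ with $q(0)=0$. This is also the partial least squares fit with $k$ components. Both matrices depend on $y$.

Put $L_n(k)=n^{-1}\|\hat f(k)-f\|^2$. Let $\mathcal I_n\subset\{0,\dots,d\}$ be the set of iterates under comparison, which may be random or the whole path. A choice $\hat k\in\mathcal I_n$ is *asymptotically optimal* (a.o.) if

$$\frac{L_n(\hat k)}{L_n^*}\to1\ \text{ in probability},\qquad L_n^*=\min_{k\in\mathcal I_n}L_n(k).$$

The Jacobian of $y\mapsto\hat f(k)$ is

$$B_k^\infty=M_k+2P_k(I-M_k), \tag{1.2}$$

and the natural analogue of $C_L$ uses its trace. Krämer and Sugiyama (2011) computed this trace and used it for model selection. Monte Carlo versions of GCV have been applied to CG by Wahba, Johnson, Gao and Gong (1995) and Favati, Lotti, Menchi and Romani (2014), among others. To our knowledge, no rule for choosing $k$ has been proved a.o.

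The closest result is due to Hucker and Reiß (2025). They bound the expected loss of a sequential discrepancy rule by a constant multiple of an upper bound for the oracle risk, plus a term of order $\sigma^2n^{-1/2}$. That term dominates whenever the oracle converges faster than $n^{-1/2}$. Hucker, Reiß and Stark (2025) compare the CG oracle with the ridge oracle, again up to a constant.

General results on unbiased risk estimation, such as the oracle inequality of Bellec and Zhang (2021), require a Lipschitz bound. CG has no such bound uniformly in the design. Indeed, Krämer and Sugiyama observed negative values of $\operatorname{tr}B_k^\infty$, and Foschi (2025) exhibits very large values of either sign. We shall see that such values can make $C_L$ inconsistent.

We therefore damp the large eigenvalues of $M_k$ in the criterion. The estimate itself remains the ordinary iterate (1.1). For $T\ge2$ define

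$$\psi_T(u)=\frac{T^2u}{T^2+u^2-u},\qquad \chi_T(u)=(1-u)\psi_T'(u),\qquad B_{k,T}=\psi_T(M_k)+2P_k\chi_T(M_k).$$

The function $\psi_T$ fixes 0 and 1, and $B_{k,T}\to B_k^\infty$ as $T\to\infty$. Let $w$ be independent of $y$, with independent entries that are either standard normal or, as in Hutchinson (1989), uniform on $\{-1,1\}$. Let $T_k$ be the smallest of $2,4,8,\dots$ such that

$$T_k\ge\max\Big\{\sqrt{k+1},\ \frac{\|M_kw\|}{k+1}\Big\}. \tag{1.3}$$

With $D_k=\langle w,B_{k,T_k}w\rangle$, the two criteria are

$$\mathrm{RCL}_n(k)=n^{-1}\|y-\hat f(k)\|^2+2\sigma^2n^{-1}D_k,\qquad 
\mathrm{RGCV}_n(k)=\frac{n^{-1}\|y-\hat f(k)\|^2}{(1-D_k/n)^2}.$$

The same $w$ serves for all $k$, and there is no constant to tune.

In Section 2 we prove that the minimizer of $\mathrm{RCL}_n$ is a.o. under the single condition

$$nL_n^*/\sigma^2\to\infty\quad\text{in probability}. \tag{A.1}$$

Its relative excess loss is $O_P\big((nL_n^*/\sigma^2)^{-1/6+\varepsilon}\big)$ for every $\varepsilon>0$. Nothing is assumed about the spectrum or the smoothness of the signal.

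Section 3 treats $\mathrm{RGCV}_n$, over the iterates that are not close to interpolation. There we use Li's condition on the eigenvalues: whenever $b/n\to0$,

$$\Big(\sum_{i>b}\lambda_i\Big)^2\Big/\Big(n\sum_{i>b}\lambda_i^2\Big)\to0, \tag{A.2}$$

with $0/0=0$. We also use a weak form of his consistency condition,

$$L_n^*/\sigma^2=O_P(1). \tag{A.3}$$

Section 4 examines what happens without damping.

## 2. Optimality of randomized $C_L$

Write $\ell_k=nL_n(k)/\sigma^2$.

**THEOREM 2.1.** *For every $\varepsilon\in(0,1/6)$ and $\delta\in(0,1)$ there is a constant $C=C(\varepsilon,\delta)$ with the following property. For all $n$, $X$, $f$ and $\sigma$, with probability at least $1-\delta$,*

$$\big|n\,\mathrm{RCL}_n(k)-\|e\|^2-nL_n(k)\big|\le C\sigma^2(1+\ell_k)^{5/6+\varepsilon}\quad\text{for all }0\le k\le d. \tag{2.1}$$

*On the same event, any minimizer $\hat k$ of $\mathrm{RCL}_n$ over $\mathcal I_n$ satisfies*

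$$\ell_{\hat k}\le\ell^*+C(1+\ell^*)^{5/6+\varepsilon},\qquad \ell^*=\min_{k\in\mathcal I_n}\ell_k. \tag{2.2}$$

*In particular, under* (A.1), *randomized $C_L$ is a.o.*

The proof rests on an identity which shows that certain transformations of the data are one-to-one. It is used first to bound $k$ by a multiple of $\ell_k$, and later to obtain an exponential inequality with no Lipschitz assumption. Between these two steps we bound the eigenvalues of $M_k$ in terms of the loss.

Since $M_k$ and $P_k$ are invariant under rescaling of $y$, we take $\sigma=1$ from now on. We work in a fixed orthonormal eigenbasis of $K$, so that $M_k=\operatorname{diag}(m_1,\dots,m_n)$. The index $k$ will usually be omitted, and

$$\Delta=\hat f(k)-f,\qquad \ell=\|\Delta\|^2,\qquad \Lambda=1+\ell,\qquad \kappa=k+1.$$

Expanding the residual gives

$$n\,\mathrm{RCL}_n(k)-\|e\|^2-\ell=2\big(D_k-\langle e,\Delta\rangle\big). \tag{2.3}$$

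For nonnegative random variables indexed by $k$, write $U\prec V$ if for all $\varepsilon,\delta>0$ there is a $C$, independent of $n$, $X$ and $f$, such that

$$P\{U_k\le C\Lambda_k^\varepsilon V_k\text{ for all }k\}\ge1-\delta.$$

This relation is transitive and respects sums and products. If $U\prec\Lambda^\varepsilon V$ for every $\varepsilon>0$, then $U\prec V$.

Two known inequalities will be used. The first is the Hanson–Wright inequality [Rudelson and Vershynin (2013)]: for every fixed square matrix $H$ and $x>0$,

$$P\big\{|\langle w,Hw\rangle-\operatorname{tr}H|>C(\|H\|_F\sqrt x+\|H\|x)\big\}\le2\exp(-x). \tag{2.4}$$

Here $\|H\|_F$ and $\|H\|$ are the Frobenius and operator norms, so the statement is unaffected by our change of basis. The second is the matrix Chernoff inequality [Tropp (2012), Theorem 1.1]. If $Y_i$ are independent positive semidefinite matrices of order at most $s$, with $\|Y_i\|\le R$ and $\sum EY_i\succeq\mu I$, then

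$$P\Big\{\sum Y_i\succeq\tfrac12\mu I\Big\}\ge1-s\exp\{-\mu/(8R)\}. \tag{2.5}$$

### 2.1. An identity, and the number of iterations

Let $\mathcal V_k\subset\mathbb R^n$ be the $k$-dimensional space of vectors $(q(\lambda_i))_i$ with $\deg q\le k$ and $q(0)=0$. Almost surely $y$ belongs to $\mathcal U=\{y:y_i\ne0\text{ for all }i\}$. On $\mathcal U$, the vector $m\in\mathcal V_k$ is a smooth function of $y$, determined by the normal equations

$$\sum_iv_i(1-m_i)y_i^2=0\qquad\text{for all }v\in\mathcal V_k. \tag{2.6}$$

Differentiation gives $\sum_i(v_iy_i)(y_i\,dm_i)=2\sum_i(v_iy_i)(1-m_i)\,dy_i$. The vectors $(v_iy_i)_i$ form the range of $P$, which contains $(y_i\,dm_i)_i$. Hence

$$(y_i\,dm_i)_i=2P(I-M)\,dy, \tag{2.7}$$

which also proves (1.2).

Now let $m,m'$ correspond to $y,y'\in\mathcal U$. Taking $v=m-m'$ in both sets of normal equations, we obtain

$$\sum_i(m_i-m_i')\big\{(m_i-1)y_i^2-(m_i'-1)y_i'^2\big\}=0. \tag{2.8}$$

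Our use of (2.8) resembles the uniqueness argument for monotone electrical networks in Duffin (1947).

**LEMMA 2.1.** *We have $E\exp(-\ell_k)\le\exp(-k/10)$. Consequently $\kappa\prec\Lambda$.*

**PROOF.** Let $S(y)=\{i:m_i\ge1\}$. We first show that $|S|\ge k/2$, a form of the oscillation described by Butler and Denham (2000). This is clear for $k=d$, when $m_i=1$ whenever $\lambda_i>0$.

For $k<d$, the values of $1-q_k$ at the distinct positive eigenvalues are not all zero. Suppose that they have fewer than $k$ sign changes. Then some polynomial $r$ of degree less than $k$ has the same sign as each nonzero value, and $v_i=\lambda_ir(\lambda_i)$ contradicts (2.6). So there are at least $k$ sign changes, and at least $k/2$ negative values.

Let $s_i$ be the sign of $f_i$, with $s_i=1$ if $f_i=0$. If $i\in S$ and $s_ie_i>0$, then $s_iy_i>0$, and so $s_i\Delta_i=s_ie_i+(m_i-1)s_iy_i\ge s_ie_i$. Thus

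$$\ell\ge\sum_{i\in S}(s_ie_i)_+^2. \tag{2.9}$$

Put $c_0=\frac12+\frac1{2\sqrt3}$ and $p_i(u)=c_0^{-1}\exp\{-(s_i(u-f_i))_+^2\}$. This is a probability density with respect to $\mathcal N(f_i,1)$. Let $\tau_i$ be the increasing bijection of $\mathbb R$ that carries the law with this density to $\mathcal N(f_i,1)$. Define $\Theta$ on $\mathcal U$ by $\Theta(y)_i=\tau_i(y_i)$ for $i\in S(y)$, and $\Theta(y)_i=y_i$ otherwise.

The map $\Theta$ is one-to-one. Indeed, suppose $\Theta(y)=\Theta(y')$. If $i$ belongs to both or neither of $S(y)$ and $S(y')$, then $y_i=y_i'$, and the $i$th term of (2.8) is nonnegative. If $i$ belongs to exactly one of them, that term is strictly positive. Therefore $S(y)=S(y')$, and then $y=y'$.

The images under $\Theta$ of the sets $\{y:S(y)=S_0\}$ are thus disjoint. The $\mathcal N(f,I)$-measure of such an image is $E[1\{S=S_0\}\prod_{i\in S_0}p_i(y_i)]$. Summing over $S_0$ gives $E\prod_{i\in S}p_i(y_i)\le1$. By (2.9),

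$$E\exp(-\ell)\le c_0^{k/2}\le\exp(-k/10).$$

It follows that $E\sum_k\exp(k/20-\ell_k)\le21$. With probability at least $1-\delta$, therefore, $k\le20\ell_k+20\log(21/\delta)$ for all $k$. □

### 2.2. The eigenvalues of $M_k$

For a deterministic filter, the risk is $\sum_i\{m_i^2+(1-m_i)^2f_i^2\}$. For CG this sum can be far larger than the loss, but only because of a small, fixed set of coordinates. The construction of that set adapts the leverage-reducing weights of Cohen et al. (2015).

**LEMMA 2.2.** *For each integer $s\ge1$ and each $\delta\in(0,1)$, there is a deterministic set $J$ with $|J|\le96s\log(s/\delta)$ such that, with probability at least $1-\delta$,*

$$\sum_{i\notin J}\{m_i^2+(1-m_i)^2f_i^2\}\le12\,\ell\qquad\text{for all }k<s.$$

**PROOF.** The space $\mathcal V_{\min(s-1,d)}\times\mathbb R$ has dimension at most $s$. On it consider the quadratic forms

$$Q_i(v,u)=v_i^2+(v_i-u)^2f_i^2,\qquad Z_i(v,u)=\{v_ie_i+(v_i-u)f_i\}^2\,1\{|e_i|\le1\},$$

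identified with matrices in a fixed basis. The $Z_i$ are independent and $Z_i\preceq2Q_i$. By symmetry of $e_i$ and the bound $E[e_i^21\{|e_i|\le1\}]>1/6$, we have $EZ_i\succeq Q_i/6$. Also $\sum Z_i(m,1)\le\ell$.

Let $\alpha=1/(96\log(s/\delta))$ and $\tau>0$. Choose $W\in(0,1]^n$ to minimize

$$\log\det\Sigma-\alpha\sum_i\log W_i,\qquad \Sigma=\tau I+\sum_iW_iQ_i.$$

The minimum exists, since the function tends to infinity when some $W_i\to0$. At the minimum, $W_i\operatorname{tr}(\Sigma^{-1}Q_i)\le\alpha$ for all $i$, with equality on $J=\{i:W_i<1\}$. These quantities sum to at most $s$, so $|J|\le s/\alpha$.

Apply (2.5) to the matrices $W_i\Sigma^{-1/2}Z_i\Sigma^{-1/2}$, together with $\tau\Sigma^{-1}$ cut into equal pieces of norm at most $2\alpha$. We may take $R=2\alpha$ and $\mu=1/6$. With probability at least $1-\delta$,

$$\sum_{i\notin J}Q_i\preceq\Sigma\preceq12\Big(\tau I+\sum_iZ_i\Big).$$

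Let $\tau\downarrow0$ along a sequence on which $J$ is constant. The events on which the outer inequality holds are decreasing, so it holds for $\tau=0$ with probability at least $1-\delta$. Evaluate it at $(m,1)$. □

Define

$$\Gamma=\sum_i\min(1,m_i^2/T^2),\qquad \Xi=\sum_i\min(1,m_i^2/T^2)\,e_i^2.$$

Call a random choice of $T\in\{2,4,8,\dots\}$, one for each $k$, *admissible* if $T\prec\Lambda^2$.

**LEMMA 2.3.** *We have $\|M\|_F\prec\kappa\sqrt\Lambda$. For every admissible $T$,*

$$\Gamma\prec\Lambda T^{-2}+\kappa^{2/3}\Lambda^{1/3}T^{-2/3}\prec\Lambda,\qquad \Xi\prec1+\Gamma. \tag{2.10}$$

**PROOF.** For each $k$, let $s=2^j$ be the power of two with $s/2<\kappa\le s$. Fix $\delta$ and apply Lemma 2.2 to each such $s$ at level $\delta/(2s)$. The total probability of failure is at most $\delta$. The resulting sets $J=J_s$ depend on $\delta$, which is harmless because the constants may do so too.

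Let $h_i$ be the diagonal entries of the orthogonal projector on $\mathcal V_{\min(s-1,d)}$, so that $\sum h_i\le s$. For fixed $a\in(0,1)$, $E|y_i|^{-a}$ is bounded uniformly in $f_i$. Use Markov's inequality at a level proportional to $(j+1)^{-2}$ for each $j$, and then Lemma 2.1. For fixed $a\in(0,1)$ and $b>1$, this gives

$$|J|+\sum_{i\in J}e_i^2+\sum_{i\in J}|y_i|^{-a}+\sum_ih_i|e_i|^{2b}\prec\kappa. \tag{2.11}$$

The residuals $r_i=(1-m_i)y_i=e_i-\Delta_i$ therefore satisfy $\sum_Jr_i^2\prec\Lambda$.

Since $m_i^2\le2+2r_i^2/y_i^2$,

$$\|M\|_F^2\le12\ell+2|J|+2\Big(\sum_Jr_i^2\Big)\Big(\sum_J|y_i|^{-a}\Big)^{2/a}\prec\kappa^{2/a}\Lambda.$$

Let $a\uparrow1$ to obtain the first assertion.

Next take $0<\theta<2/3$ and $a=2\theta/(2-\theta)<1$. By $\min(1,u^2)\le|u|^\theta$ and Hölder's inequality,

$$\Gamma\le\frac{12\ell+2|J|}{T^2}+\frac2{T^\theta}\Big(\sum_Jr_i^2\Big)^{\theta/2}\Big(\sum_J|y_i|^{-a}\Big)^{1-\theta/2}\prec\frac\Lambda{T^2}+\frac{\Lambda^{\theta/2}\kappa^{1-\theta/2}}{T^\theta}.$$

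Since $\kappa\prec\Lambda$ and $T\prec\Lambda^2$, we may let $\theta\uparrow2/3$. This proves the bounds on $\Gamma$.

Finally, $m_i^2\le h_i\|M\|_F^2$. Another application of Hölder's inequality gives

$$\Xi\le\Gamma^{1-1/b}\Big(\|M\|_F^2\sum_ih_i|e_i|^{2b}\Big)^{1/b}\prec(1+\Gamma)\Lambda^{4/b},$$

and $b$ is arbitrary. □

### 2.3. An exponential inequality

For $T\ge2$, the denominator $\omega(u)=T^2+u^2-u$ lies between $\frac34(T^2+u^2)$ and $\frac54(T^2+u^2)$. Also $\psi'(u)=T^2(T^2-u^2)/\omega(u)^2$. It follows that

$$|\psi(u)|\le\tfrac43\min(|u|,T/2),\qquad|\chi(u)|\le2+2\min(|u|,T/2), \tag{2.12}$$

$$u-\psi(u)=(u-1)\gamma(u),\qquad 0\le\gamma(u)=u^2/\omega(u)\le\tfrac43\min(1,u^2/T^2). \tag{2.13}$$

We have $\|P\chi(M)\|_F^2=\sum P_{ii}\chi(m_i)^2$, with $0\le P_{ii}\le1$ and $\sum P_{ii}=k$. So $B=B_{k,T}$ satisfies

$$\|B\|\le5T,\qquad\|B\|_F^2\le C(k+T^2\Gamma). \tag{2.14}$$

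Let $F=\psi(M)y-f$ and $V=\frac12\|F\|^2+\|B\|_F^2$. The next proof uses the Gaussian change of variables formula, as in Ramer (1974). The Jacobian of $F$ can be very large. However, injectivity follows from (2.8), and the determinant involves only the bounded matrix $B$.

**PROPOSITION 2.1.** *For fixed $k$, $T\ge2$ and $|t|\le1/(10T)$,*

$$E\exp\big\{t(\operatorname{tr}B-\langle e,F\rangle)-t^2V\big\}\le1.$$

**PROOF.** Consider the smooth map $G(y)=y+tF(y)$ on $\mathcal U$. If $G(y)=G(y')$, then

$$y_i(1+t\psi(m_i))=y_i'(1+t\psi(m_i'))=:z_i\ne0.$$

Identity (2.8) becomes

$$\sum_iz_i^2(m_i-m_i')\{\phi(m_i)-\phi(m_i')\}=0,\qquad\phi(u)=\frac{u-1}{(1+t\psi(u))^2}.$$

By (2.12), $\phi'=(1+t\psi+2t\chi)/(1+t\psi)^3>0$. Hence $m=m'$, and then $y=y'$. So $G$ is one-to-one.

By (2.7), the Jacobian of $G$ is $H+2t\psi'(M)P(I-M)$, where $H=I+t\psi(M)$. Diagonal matrices commute, and $\det(I+A_1A_2)=\det(I+A_2A_1)$. The Jacobian determinant is therefore

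$$\det H\,\det\big(I+2tP\chi(M)H^{-1}\big)=\det(I+tB).$$

Since $\|tB\|\le1/2$, this determinant is positive. The series for its logarithm and the bounds $|\operatorname{tr}B^j|\le\|B\|_F^2\|B\|^{j-2}$, $j\ge2$, give

$$\log\det(I+tB)\ge t\operatorname{tr}B-t^2\|B\|_F^2.$$

Let $\varphi_n$ be the $\mathcal N(0,I)$ density. As $G(y)-f=e+tF$, injectivity yields

$$1\ge\int_{\mathcal U}\varphi_n(G(y)-f)\det(I+tB)\,dy
=E\Big[\exp\big\{-t\langle e,F\rangle-\tfrac12t^2\|F\|^2\big\}\det(I+tB)\Big].$$

Combining the last two displays completes the proof. □

**PROPOSITION 2.2.** *For every admissible $T$,*

$$|\operatorname{tr}B-\langle e,\Delta\rangle|+|\langle w,Bw\rangle-\operatorname{tr}B|\prec(T+\sqrt\Lambda)\sqrt{1+\Gamma}.$$

**PROOF.** By (2.13), $\Delta_i-F_i=\gamma(m_i)(\Delta_i-e_i)$. Together with (2.10), this gives

$$|\langle e,\Delta-F\rangle|\le C(\sqrt{\ell\,\Xi}+\Xi)\prec\sqrt{\Lambda(1+\Gamma)},\qquad\|F\|^2\le C(\ell+\Xi)\prec\Lambda. \tag{2.15}$$

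By (2.14), $V\prec\Lambda+T^2\Gamma$.

Apply Proposition 2.1 and Markov's inequality to every $k$, every $T=2^a$ with $a\ge1$, and every $t=\pm2^{-b}/(10T)$ with $b\ge0$. With probability at least $1-\delta$, for all these values simultaneously,

$$|\operatorname{tr}B-\langle e,F\rangle|\le|t|V+x/|t|,\qquad x=\log\{C\kappa^2a^2(b+1)^2/\delta\}.$$

Now insert the given $T$ and the least $b$ for which $1/|t|\ge\sqrt V$. Then $1/|t|\le10T+2\sqrt V$. Moreover $x\prec1$, since $\kappa$, $T$ and $V$ are bounded, in the sense of $\prec$, by powers of $\Lambda$. Thus

$$|\operatorname{tr}B-\langle e,F\rangle|\prec T+\sqrt V.$$

Apply (2.4) conditionally on $y$, with a union bound over $k$ and $a$. In the same way this gives $|\langle w,Bw\rangle-\operatorname{tr}B|\prec\|B\|_F\le\sqrt V$. These two bounds and (2.15) prove the result. □

**PROOF OF THEOREM 2.1.** Take $T=T_k$ as in (1.3). By (2.4) applied to $M^2$, and Lemma 2.3,

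$$\|Mw\|\prec\|M\|_F\prec\kappa\sqrt\Lambda.$$

Hence $T\prec\sqrt\Lambda$, and $T$ is admissible.

We bound $\Gamma$ in two ways. Since $T^2\ge\kappa$, (2.10) gives

$$\Gamma\prec\Lambda/\kappa+\kappa^{1/3}\Lambda^{1/3}\prec\Lambda/\kappa+\Lambda^{2/3}. \tag{2.16}$$

For the second bound, let $H=\operatorname{diag}(\min(1,m_i^2/T^2))$. Then $\|H\|\le1$ and $\|H\|_F^2\le\operatorname{tr}H=\Gamma$. Inequality (2.4), with a union bound over $k$ and dyadic $T$, gives

$$\Gamma\prec1+\langle w,Hw\rangle\le1+\|Mw\|^2/T^2\le2\kappa^2. \tag{2.17}$$

Use (2.17) when $\kappa\le\Lambda^{1/3}$, and (2.16) otherwise. In both cases $\Gamma\prec\Lambda^{2/3}$. Proposition 2.2 now yields

$$|D_k-\langle e,\Delta\rangle|\prec\Lambda^{5/6}, \tag{2.18}$$

and (2.1) follows from (2.3).

On the event (2.1), we have $\ell_{\hat k}\le\ell^*+2C(1+\ell_{\hat k})^{5/6+\varepsilon}$. The exponent is less than 1, so $1+\ell_{\hat k}\le C'(1+\ell^*)$. Substituting this back proves (2.2). □

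### 2.4. Computation of the criterion

A product with $M_k$ costs $k$ products with $K$: one repeats the CG recurrences with the scalars already obtained from $y$. The vector $P_kw$ needs no further products, because the increments $\hat f(j)-\hat f(j-1)$, $j\le k$, form an orthogonal basis of the range of $P_k$.

Damping requires two linear systems with the positive definite matrix $A=I+(M^2-M)/T^2$:

$$Az_1=w,\qquad Az_2=(2I-M/T^2)z_1-w,\qquad D_k=\langle w,Mz_1\rangle+2\langle Pw,(I-M)z_2\rangle. \tag{2.19}$$

Indeed $\psi(M)=MA^{-1}$ and $\psi'(M)=(2I-M/T^2-A)A^{-2}$.

**PROPOSITION 2.3.** *In exact arithmetic, $C(\delta)k^{5/3}\log(2n)$ products with $K$ suffice to compute approximations to $D_1,\dots,D_k$ for which the conclusions* (2.1) *and* (2.2) *remain valid.*

**PROOF.** Let $j=\lceil C\kappa^{2/3}\rceil$ with $C\ge1$. If $j\le n$, let $\Pi$ project on $j$ coordinates with the largest $|m_i|$. By (2.4), $\|\Pi w\|^2\ge j/2$ except with probability $2\exp(-cj)$. For large $C=C(\delta)$, these probabilities sum over $k$ to less than $\delta/2$. The remaining coordinates then satisfy

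$$m_i^2\le2\|Mw\|^2/j\le2\kappa^{4/3}T^2.$$

So the eigenvalues of $A$ lie in $[3/4,4\kappa^{4/3}]$, apart from at most $j$ larger ones. This is trivially true if $j>n$.

Solve (2.19) by CG. As a trial residual polynomial, take the normalized Chebyshev polynomial of this interval, multiplied by $1-x/a$ for each larger eigenvalue $a$. This shows that $j+C\kappa^{2/3}\log(2n)$ steps reduce the relative error in the $A$-norm to $1/n$.

Since $\|A^{-1/2}\|\le C$ and $\|MA^{-1/2}\|\le CT$, both $z_1$ and $z_2$ are then obtained with $A$-norm error at most $C\|w\|/n$. The error in $D_k$ is at most $CT\|w\|^2/n\prec\sqrt\Lambda$, which does not affect (2.18).

Each step costs $2k$ products with $K$. All vectors in these solves, for all iterates up to $k$, lie in one Krylov space generated by $K$ and $w$, of dimension $O(k^{5/3}\log(2n))$. A single Lanczos run of that length therefore supplies all the products. □

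## 3. Optimality of randomized GCV

Put $\rho_k=q_k'(0)$. This number is available from the CG scalars, and $1/\rho_k$ plays the role of the ridge parameter. We recall the following facts for $k\ge1$ [Hucker and Reiß (2025), Lemmas 4.5 and 4.7]. The polynomial $1-q_k$ has $k$ positive zeros, whose reciprocals sum to $\rho_k$. Its $i$th largest zero is at most $\lambda_i$. Up to its smallest zero, $1-\exp(-\rho_k\lambda)\le q_k(\lambda)\le\rho_k\lambda$. Consequently,

$$k\le i-1+\rho_k\lambda_i\ \text{ for all }i,\qquad\tfrac12\rho_k\lambda_i\le m_i\le\rho_k\lambda_i\ \text{ if }\rho_k\lambda_i\le1. \tag{3.1}$$

In this section we take

$$\mathcal I_n=\{k:\rho_kh_n\le1\},\qquad\text{where}\quad s_n=\#\{i:\lambda_i>h_n\}=o(n/\log n) \tag{3.2}$$

and $h_n\ge0$ is deterministic. This is the analogue of a lower limit $h_n$ on the ridge parameter. If $X$ has rank $o(n/\log n)$, one may take $h_n=0$ and search the whole path.

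**LEMMA 3.1.** *Under* (A.2) *and* (3.2), *$|\langle e,\Delta\rangle|\le o_P(1)\sqrt{n\ell}$ uniformly in $k\in\mathcal I_n$.*

**PROOF.** By (3.1), $k\le s_n+1$ on $\mathcal I_n$. Apply Lemma 2.2 with $s=s_n+2$ and $\delta=1/n$. Let $N$ be the complement of $J\cup\{1,\dots,s_n\}$. It is deterministic and omits $b=o(n)$ indices. By the Cauchy–Schwarz inequality, the omitted coordinates contribute $o_P(1)\sqrt{n\ell}$.

On $N$, write $\Delta_i=m_ie_i+(m_i-1)f_i$. The vector $((m_i-1)f_i)_{i\in N}$ has squared norm at most $12\ell$ and lies in a fixed space of dimension at most $s$. Its inner product with $e$ is thus $O_P(1)\sqrt{s\ell}$, uniformly in $k$.

By (3.1) and Lemma 2.2,

$$0\le\sum_Nm_ie_i^2\le O_P(1)\,\rho_k\sum_N\lambda_i,\qquad\rho_k^2\sum_N\lambda_i^2\le48\,\ell.$$

Let $\lambda_1'\ge\lambda_2'\ge\cdots$ be the eigenvalues indexed by $N$. It remains to show that $\sum_j\lambda_j'=o(\sqrt n)\|\lambda'\|$. Since $\lambda_{j+b}\le\lambda_j'\le\lambda_j$, condition (A.2) gives

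$$\sum_j\lambda_j'\le\sqrt b\,\|\lambda'\|+\sum_{j>b}\lambda_j\le\sqrt b\,\|\lambda'\|+o(\sqrt n)\Big(\sum_{j>b}\lambda_j^2\Big)^{1/2}\le o(\sqrt n)\|\lambda'\|.\qquad\square$$

**THEOREM 3.1.** *Assume* (A.1)–(A.3) *and* (3.2). *Let $\hat k$ minimize $\mathrm{RGCV}_n$ among the $k\in\mathcal I_n$ with $|D_k|\le n/2$. Then $\hat k$ is a.o.*

**PROOF.** Put $a=\langle e,\Delta\rangle$, $\zeta=D_k-a$ and $v=\|e\|^2/n=1+O_P(n^{-1/2})$. Direct expansion gives

$$n\,\mathrm{RGCV}_n(k)-\|e\|^2=\frac{\ell+2(v-1)a+2v\zeta-vD_k^2/n}{(1-D_k/n)^2}. \tag{3.3}$$

Uniformly on $\mathcal I_n$, we have $a=o_P(\sqrt{n\ell})$ by Lemma 3.1, and $\zeta=o_P(\ell)$ by (2.18) and (A.1). If $|D_k|\le n/2$, then

$$D_k^2\le a^2+2|D_k\zeta|\le a^2+n|\zeta|.$$

The numerator of (3.3) is therefore $\ell(1+o_P(1))$, uniformly over the competing indices.

Let $k^*$ minimize the loss over $\mathcal I_n$. By (A.3), $D_{k^*}=o_P(n)$. So $k^*$ competes with probability tending to 1, and (3.3) equals $\ell^*(1+o_P(1))$ there. Hence

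$$\ell_{\hat k}\le(1-D_{\hat k}/n)^2\,\ell^*(1+o_P(1)).$$

The first factor is at most $9/4$, so $\ell_{\hat k}=O_P(n)$. This implies $D_{\hat k}=o_P(n)$, and the same inequality now gives $\ell_{\hat k}/\ell^*\to1$. □

## 4. The criteria without damping

Let $\mathrm{CL}_n^\infty$ and $\mathrm{RCL}_n^\infty$ be defined like $\mathrm{RCL}_n$, with $D_k$ replaced by $\operatorname{tr}B_k^\infty$ and $\langle w,B_k^\infty w\rangle$, respectively. The second is the direct extension of Girard's criterion, and it only doubles the cost of running CG.

### 4.1. A sufficient condition

**THEOREM 4.1.** *For every design and signal,*

$$|\operatorname{tr}B_k^\infty-\langle e,\Delta\rangle|+|\langle w,B_k^\infty w\rangle-\langle e,\Delta\rangle|\prec\sqrt\Lambda+\|M\|_F\prec\kappa\sqrt\Lambda. \tag{4.1}$$

*Suppose further that $c_1i^{-\beta}\le\lambda_i/\lambda_1\le c_2i^{-\beta}$ for $i\le r=\operatorname{rank}X$, with fixed $c_1,c_2>0$ and $0<\beta<1$. Let $\mathcal I_n=\{k:\rho_k\lambda_{\lceil r/2\rceil}\le1\}$. Then, under* (A.1), *both undamped criteria are a.o.*

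The spectrum of the Radon transform in the plane corresponds to $\beta=1/2$.

**PROOF.** Let $T$ be the smallest of $2,4,8,\dots$ with $T\ge\|M\|_F$. It is admissible by Lemma 2.3, and $\Gamma\le1$. For $|u|\le T$, the formulas for $\psi$ and $\psi'$ give

$$|u-\psi(u)|\le Cu^2/T,\qquad|1-u-\chi(u)|\le C(u^2+|u|)/T.$$

Therefore

$$|\operatorname{tr}B_k^\infty-\operatorname{tr}B_{k,T}|\le\frac CT\Big(\|M\|_F^2+\sum_iP_{ii}|m_i|\Big)\le C(T+\sqrt k).$$

Also $\|B_k^\infty\|_F\le3\|M\|_F+2\sqrt k$. Now (4.1) follows from Proposition 2.2, (2.4) and Lemma 2.3.

For the second assertion, normalize $\lambda_1=1$ and let $k\in\mathcal I_n$, $k\ge1$. Let $j\le\lceil r/2\rceil$ be the least index with $\rho_k\lambda_j\le1$. Then $\rho_k\le Cj^\beta$, and (3.1) with $i=\lceil j^{\beta/(1+\beta)}\rceil$ gives $k\le Cj^{\beta/(1+\beta)}$.

We also have $\rho_k\ge cj^\beta$. For $j>1$ this follows from the minimality of $j$, and for $j=1$ from $\rho_k\lambda_1\ge k$. By (3.1), $m_i\ge c'>0$ for $j\le i\le2j-1$. Thus $j\prec\Lambda$, by (2.10) with $T=2$.

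On $\mathcal I_n$, the right side of (4.1) is then $\prec\Lambda^{1/2+\beta/(1+\beta)}$. This exponent is less than 1, and we conclude as for Theorem 2.1. □

### 4.2. Failure in general

**THEOREM 4.2.** *There are designs and signals, with $\sigma=1$ and $\mathcal I_n=\{0,\dots,d\}$, for which $n^{1/5}L_n^*\to1$ in probability, while the minimizer $\hat k$ of $\mathrm{CL}_n^\infty$ satisfies*

$$\liminf_nP\{L_n(\hat k)\ge n^{1/5}/10\}>0.$$

*The same holds for $\mathrm{RCL}_n^\infty$.*

**PROOF.** Let $N=\lfloor n^{4/5}\rfloor$ and $d=N+1$. Take

$$\lambda_i=2+\cos\frac{(i-1)\pi}{N-1}\quad(i\le N),\qquad\lambda_d=\theta\in(0,\tfrac12],\qquad\lambda_i=0\quad(i>d).$$

Let $f_d=N^2$, and let all other $f_i$ vanish.

The Lagrange weights $c_i=\prod_{j\le d,\,j\ne i}\lambda_j/(\lambda_j-\lambda_i)$ alternate in sign and satisfy $\sum_{i\le d}c_iq(\lambda_i)=q(0)$ whenever $\deg q\le N$. At the Chebyshev points $\lambda_1,\dots,\lambda_N$, the numbers $\prod_{j\le N,\,j\ne i}|\lambda_j-\lambda_i|^{-1}$ are equal, except that they are halved at the two ends. Hence $|c_1|,\dots,|c_N|$ agree up to a factor $2\cdot3\cdot5=30$.

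Their maximum is continuous in $\theta$ and tends to 0 with $\theta$. At $\theta=1/2$ it is at least $1/(5N)$, because the Lagrange weights of the first $N$ points sum to 1. For large $N$ we can thus choose $\theta$ so that this maximum is $a=N^{-7/4}$. Then $|c_d|\le1+Na\le2$.

Consider the iterate $k=N$. Within the first $d$ coordinates, $c$ spans the orthogonal complement of $\mathcal V_N$. From (2.6) and $\sum c_i(1-m_i)=1$ we get

$$1-m_i=Rc_i/y_i^2\quad(i\le d),\qquad R=\Big(\sum_{i\le d}c_i^2/y_i^2\Big)^{-1}.$$

The residual sum of squares in these coordinates is $R$. It is at least $R$ for earlier iterates, so

$$\sqrt{\ell_k}\ge\sqrt R-\sqrt{\ell_d}\quad(k\le N),\qquad\ell_d=\sum_{i\le d}e_i^2=N(1+o_P(1)). \tag{4.2}$$

The variable $e_1^{-2}$ has the stable law of index $1/2$, so a sum of $j$ independent copies is distributed as $j^2e_1^{-2}$. It follows that $R^{-1}=O_P(N^{-3/2})$. By (4.2), $n^{1/5}L_n^*\to1$.

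In the first $d$ coordinates, $I-P_N$ projects on the residual, and has diagonal entries $\pi_i=Rc_i^2/y_i^2$. Since $\operatorname{tr}B_d^\infty=d$, formula (1.2) gives

$$n\{\mathrm{CL}_n^\infty(N)-\mathrm{CL}_n^\infty(d)\}=R\Big\{1+2\sum_{i\le d}\frac{c_i(1-2\pi_i)}{y_i^2}\Big\}. \tag{4.3}$$

For each $j\le N$ with $c_j>0$, consider the event

$$N^2\le y_j^{-2}\le4N^2,\qquad\sum_{i\le N,\,i\ne j}y_i^{-2}\le10^{-4}N^2,\qquad y_d\ge N^2/2.$$

These events are disjoint. By independence and stability, each has probability at least a constant times $1/N$. Their union therefore has probability bounded away from 0.

On the $j$th event, for large $N$, we have $\pi_j\ge3/4$ and $R\ge N^{3/2}/5$. The sum in (4.3) is at most

$$-aN^2/60+10^{-4}aN^2+8N^{-4}\le-N^{1/4}/100.$$

So (4.3) is negative and $\hat k\le N$. The assertion for $\mathrm{CL}_n^\infty$ now follows from (4.2).

Given $y$, randomization adds to (4.3) a centered quadratic form $\xi$ in $w$. We may symmetrize its matrix and, for random signs, delete its diagonal. Then (2.4) gives $E\xi^4\le C(E\xi^2)^2$, and so $E\xi_-=\frac12E|\xi|\ge c(E\xi^2)^{1/2}$. By the Cauchy–Schwarz inequality, $P(\xi\le0\mid y)$ is bounded below by an absolute constant. This proves the assertion for $\mathrm{RCL}_n^\infty$. □

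## 5. Remarks

**REMARK 5.1.** Condition (A.1) concerns the realized loss, whereas Li's concerns its expectation. A simple deterministic condition implies it. Since $m_i^2+(1-m_i)^2f_i^2\ge f_i^2/(1+f_i^2)$, Lemma 2.2 and (2.11) show that $\sum_if_i^2/(1+f_i^2)\prec\Lambda$. Thus (A.1) holds whenever

$$\sum_i\frac{f_i^2}{\sigma^2+f_i^2}\to\infty$$

in some orthonormal eigenbasis of $XX^t$.

**REMARK 5.2.** In many applications of partial least squares, a singular value decomposition is affordable. One can then replace $\|M_kw\|$ by $\|M_k\|_F$ in (1.3), and $D_k$ by $\operatorname{tr}B_{k,T_k}$. Theorems 2.1 and 3.1 hold for this nonrandomized criterion with the same proofs, the bound (2.17) being immediate.

**REMARK 5.3.** Our rules compare computed iterates. They are not sequential stopping times like the rule of Hucker and Reiß (2025). For truncated singular value expansions, Blanchard, Hoffmann and Reiß (2018) show that sequential rules cannot avoid a dimension-dependent remainder. Our results concern prediction loss under Gaussian errors, and they hold in probability. We do not know the best possible exponents in (2.2) and Proposition 2.3.
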